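# A Short Route to the Specialization Transition in Soft-Committee Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the result of Ahr, Biehl and Urbanczik on large soft-committee machines: the formula for the replica symmetric free energy and the first order transition which it predicts. A shift of the local fields reduces the free energy calculation to the ordinary central limit theorem and one determinant identity. The saddle point equations, previously solved numerically, are governed by a potential in a single variable. This potential yields the transition at every temperature, the asymptotic learning curve, and the threshold of one example per weight for error free training.

---

The hidden units of a layered network can be permuted without changing its output. In statistical mechanics models of learning this symmetry breaks only when the training set is large enough, and it may break discontinuously [2–4]. For the soft-committee machine at arbitrary training temperature, the transition was found by Ahr, Biehl and Urbanczik [1] within a replica symmetric ansatz.

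Their derivation imports a Gaussian limit theorem from [3], obtains the entropy from Fourier integrals over matrices, and finds the transition numerically. Afanah and Rosenow [5] work out the same calculation of the free energy in detail for rectified linear units. Pérez Ortiz et al. [6] treat general activation functions and also solve the saddle point equations numerically. The replica formula proved in [7] concerns Bayes optimal learning, which does not include a noise free rule learned at positive temperature.

Here we need neither the imported theorem, nor matrix integrals, nor numerical work. The main step is to *maximize* the free energy over the student–teacher overlap first. The maximizer is unique, and the phases are the minima of the function which remains. Several tools are borrowed. The entropy is computed by Bartlett's Gram–Schmidt argument [8]. Separating the linear part of the activation function is common practice, see e.g. [9], and so is exchanging the order of extremizations in a replica potential, see e.g. [10].

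As in [1], the result is a statement about the replica symmetric, site symmetric free energy. That this equals the true quenched free energy is assumed in [1] and is not proved here. We also leave aside the simulations of [1] and its numerical observation that the error of the specialized state is monotone in the temperature.

The teacher has orthonormal weight vectors $B_1,\dots,B_K\in\mathbb R^N$, and the student has unit vectors $J_1,\dots,J_K$. On a standard Gaussian input $\xi$ their outputs are

$$
\tau=\frac1{\sqrt K}\sum_j g(B_j\cdot\xi),\qquad \sigma=\frac1{\sqrt K}\sum_j g(J_j\cdot\xi),\qquad g(x)=\operatorname{erf}(x/\sqrt2).
$$

The generalization error is $\epsilon_g=\frac12\langle(\sigma-\tau)^2\rangle_\xi$. The training error $\epsilon_t$ is the corresponding mean over $P=\alpha NK$ independent inputs. Let $Z=\int d\mu\,e^{-\beta P\epsilon_t}$, where $\mu$ is the uniform distribution of the student vectors. For $n$ replicas,

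$$
\langle Z^n\rangle=\int d\mu\,e^{-PG_r},\qquad G_r=-\ln\Big\langle \exp\Big[-\frac\beta2\sum_{a=1}^n(\sigma^a-\tau)^2\Big]\Big\rangle_\xi .
$$

The function $G_r$ depends only on the overlaps $R^a_{ij}=J^a_i\cdot B_j$ and $Q^{ab}_{ij}=J_i^a\cdot J_j^b$. The entropy $s$ is the limit, for $N\to\infty$, of $1/N$ times the logarithm of their density under $\mu$.

Write $\mathsf I$ for an identity matrix and $\mathsf U$ for a square matrix of ones. The ansatz and scaling of [1] are

$$
R^a=\Delta\mathsf I+\frac{\hat S}K\mathsf U,\qquad Q^{aa}=(1-C)\mathsf I+C\mathsf U,\qquad Q^{ab}=\delta\mathsf I+\frac{\hat p}K\mathsf U\quad(a\ne b), \tag{1}
$$

with $(K-1)C=\hat C=\delta+\hat p-1+\tilde C/K$. Here $0\le\Delta\le\sqrt\delta<1$ and $\tilde C>0$. The replica symmetric free energy $f=2\beta F/(NK)$ is defined by

$$
f=2\alpha\,\partial_n\Big(\lim_{K\to\infty}G_r\Big)\Big|_{n=0}-\lim_{K\to\infty}\frac2K\,\partial_n s\Big|_{n=0}. \tag{2}
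$$

As usual, $G_r$ and $s$ are computed for integer $n$ and a positive definite overlap matrix, and the closed formulas are then continued.

A *solution* is a stationary point of $f$. It is *specialized* if $\Delta>0$, and its training error is $\epsilon_t=\partial_\beta f/(2\alpha)$. In the limit $n\to0$, a stable solution has one rising and one falling direction in the $(\Delta,\delta)$ plane [5]. We therefore call a solution *locally stable* if its Hessian determinant in these variables, after the others are eliminated, is negative or, in the marginal case, zero.

**Theorem.** *Let $\alpha,\beta>0$ and $\epsilon_0=1/3-1/\pi$.*

*(i) With $u=\frac13+\frac{\hat C}\pi$, $v=\frac1\pi[2\arcsin\frac\delta2+\hat p]$ and $w=\frac1\pi[2\arcsin\frac\Delta2+\hat S]$,*

$$
f=\alpha\left[\frac{\beta(v-2w+\frac13)}{1+\beta(u-v)}+\ln[1+\beta(u-v)]\right]-\frac{\delta-\Delta^2}{1-\delta}-\ln(1-\delta)-\frac{\delta+\hat p-(\Delta+\hat S)^2}{\tilde C}. \tag{3}
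$$

*(ii) Every solution has $\hat S=1-\Delta$, $\hat p=1-\delta$ and $\hat C=0$. The symmetric solution $\Delta=\delta=0$ always exists, is locally stable, and has $\epsilon_g=\epsilon_0$.*

*(iii) There are thresholds $1<\alpha_{\min}(\beta)<\alpha_{\rm glob}(\beta)<\infty$ with the following properties. Specialized solutions exist exactly for $\alpha\ge\alpha_{\min}$, and for $\alpha>\alpha_{\min}$ at least one is locally stable. Their lowest free energy lies above that of the symmetric solution for $\alpha<\alpha_{\rm glob}$ and below it for $\alpha>\alpha_{\rm glob}$. At this transition $\Delta$ and $\epsilon_g$ jump. For $\alpha\to\infty$ the lowest specialized solution has $\epsilon_g\sim\epsilon_t\sim1/(2\alpha\beta)$.*

*(iv) At a further threshold, locally stable solutions with $\Delta=0<\delta$ appear discontinuously. They have $\epsilon_g=\epsilon_0$ and a larger training error than the symmetric solution. On the branch of largest $\delta$, as $\alpha\to\infty$, $\delta$ increases to $1$ and $\epsilon_t$ increases to $\epsilon_0$.*

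*(v) For $\beta\to\infty$ both $\alpha_{\min}$ and $\alpha_{\rm glob}$ tend to $1$, and at each $\alpha>1$ the lowest specialized solution has $\epsilon_g\to0$.*

We begin with (i), counting the teacher as replica $0$. Each block in (1) acts as a scalar on the vectors in $\mathbb R^K$ with zero sum, and as another scalar on the constant vectors. The full overlap matrix therefore splits into $K-1$ copies of an $(n+1)$-dimensional matrix $\mathsf X$ and one copy of a matrix $\mathsf Y$, with these entries:

| | $00$ | $0a$ | $aa$ | $ab$ |
|---|---|---|---|---|
| $\mathsf X$ | $1$ | $\Delta$ | $1-C$ | $\delta$ |
| $\mathsf Y$ | $1$ | $\Delta+\hat S$ | $1+\hat C$ | $\delta+\hat p$ |

Take independent centered Gaussian vectors $z_1,\dots,z_K$ with covariance $\mathsf X$ and $\zeta$ with covariance $\mathsf Y$. The $n+1$ local fields at hidden unit $i$ can be realized as

$$
x_i=z_i+\frac\eta{\sqrt K},\qquad \eta=\zeta-\frac1{\sqrt K}\sum_jz_j,
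$$

because $\langle x_ix_j^\top\rangle=(\mathsf I_{ij}-1/K)\mathsf X+\mathsf Y/K$ agrees with (1). Since $g''$ is bounded, Taylor's formula gives, componentwise,

$$
\frac1{\sqrt K}\sum_ig(x_i)=\frac1{\sqrt K}\sum_ig(z_i)+\frac\eta K\sum_ig'(z_i)+O\Big(\frac{\eta^2}{\sqrt K}\Big).
$$

The average of the bounded variables $g'(z_i)$ tends to $1/\sqrt\pi$ in probability, and $\eta$ is Gaussian with bounded covariance. Up to an error which vanishes in mean square, the output vector $(\tau,\sigma^1,\dots,\sigma^n)$ is thus

$$
\frac1{\sqrt K}\sum_i\tilde g(z_i)+\frac\zeta{\sqrt\pi},\qquad \tilde g(z)=g(z)-\frac z{\sqrt\pi}. \tag{4}
$$

The terms are independent and centered, with bounded third moments, so the central limit theorem applies.

To find the covariance, note that $g(z)=\langle\operatorname{sgn}(z+\nu)\rangle_\nu$ for a standard Gaussian $\nu$. If $z,z'$ are standard Gaussians with correlation $\rho$, Sheppard's formula for the correlation of two signs gives $\langle g(z)g(z')\rangle=\frac2\pi\arcsin\frac\rho2$. Also $\langle g(z)z'\rangle=\rho/\sqrt\pi$. Hence

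$$
\langle\tilde g(z)\tilde g(z')\rangle=h(\rho):=\frac2\pi\arcsin\frac\rho2-\frac\rho\pi .
$$

As $C\to0$, the limiting covariance of (4) has the entries $\frac13,w,u,v$, in the order of the table. The residuals $\sigma^a-\tau$ therefore become Gaussian with covariance $(u-v)\mathsf I+(v-2w+\frac13)\mathsf U$. The function averaged in $G_r$ is bounded and continuous, so

$$
2G_r\to\ln\det\big[(1+\beta(u-v))\mathsf I+\beta(v-2w+\tfrac13)\mathsf U\big].
$$

The entropy is half the logarithm of the determinant of the overlap matrix (see the Appendix). Put $m=\Delta+\hat S$ and $r=\delta+\hat p-m^2$. Eliminating row and column $0$ in $\mathsf X$ and $\mathsf Y$ gives

$$
2s=(K-1)\ln\det\big[(1-C-\delta)\mathsf I+(\delta-\Delta^2)\mathsf U\big]+\ln\det\big[(\tilde C/K)\mathsf I+r\mathsf U\big].
$$

All three determinants have the form $\det(x\mathsf I+y\mathsf U)=x^{n-1}(x+ny)$, whose logarithm has derivative $\ln x+y/x$ at $n=0$. Inserting this in (2) yields (3).

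We turn to the solutions. Set

$$
\epsilon(x)=h(1)-h(x),\qquad D=\frac1\beta+\epsilon(\delta),\qquad E=2\epsilon(\Delta)-\epsilon(\delta),\qquad \Sigma=\frac{\delta-\Delta^2}{1-\delta}+\ln(1-\delta).
$$

Then $u-v=\epsilon(\delta)$ and $v-2w+\frac13=E+[r+(m-1)^2]/\pi$. With $m,r$ as variables in place of $\hat S,\hat p$, formula (3) reads

$$
f=\phi+\frac\alpha{\pi D}\big[r+(m-1)^2\big]-\frac r{\tilde C},\qquad \phi(\Delta,\delta)=\alpha\Big[\frac ED+\ln(\beta D)\Big]-\Sigma. \tag{5}
$$

Stationarity in $\tilde C,m,r$ means $r=0$, $m=1$ and $\tilde C=\pi D/\alpha$. This gives the relations in (ii) and confirms that $\tilde C$ is of order one. The solutions are thus the stationary points of $\phi$. At such a point $f=\phi$ and

$$
\epsilon_g=\tfrac12(u-2w+\tfrac13)=\epsilon(\Delta),\qquad \epsilon_t=\frac{\epsilon_g+\beta\epsilon(\delta)^2/2}{(1+\beta\epsilon(\delta))^2}. \tag{6}
$$

The binomial series for $\pi h'(x)=(1-x^2/4)^{-1/2}-1$ shows that

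$$
h(x)=\sum_{k=3,5,\dots}h_kx^k,\qquad 0<(k+2)h_{k+2}<\tfrac k4h_k<(k-2)h_k. \tag{7}
$$

In particular, $h$ is convex on $[0,1]$, and $x/h'(x)$ decreases strictly from $+\infty$. Moreover $E=\sum h_k(1-2\Delta^k+\delta^k)$ is positive, since $\delta\ge\Delta^2$. The partial derivatives of $\phi$ are

$$
\phi_\Delta=\frac{2\Delta}{1-\delta}-\frac{2\alpha h'(\Delta)}D,\qquad \phi_\delta=\frac{\alpha h'(\delta)E}{D^2}-\frac{\delta-\Delta^2}{(1-\delta)^2}. \tag{8}
$$

Both vanish at the origin, where the Hessian is $\operatorname{diag}(2,-1)$ and $\epsilon_g=h(1)=\epsilon_0$. This proves (ii).

For $\Delta>0$ we fix $\delta\in(0,1)$ and define

$$
\Gamma(\Delta)=\frac{D\Delta}{(1-\delta)h'(\Delta)},\qquad W(\Delta)=cE-(\delta-\Delta^2)\frac{h'(\Delta)}\Delta,\qquad c=\frac{(1-\delta)h'(\delta)}D .
$$

Then (8) becomes

$$
\phi_\Delta=\frac{2h'(\Delta)}D(\Gamma-\alpha),\qquad \phi_\delta=\frac{\Delta\,W}{(1-\delta)^2h'(\Delta)}-\frac{h'(\delta)E}{2h'(\Delta)D}\,\phi_\Delta . \tag{9}
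$$

So the specialized solutions are given by $\Gamma=\alpha$ and $W=0$. The function $\Gamma$ has negative derivative.

The function $W$ does not contain $\alpha$, and it is convex. Indeed, $c<1$ by convexity of $h$. Apart from a constant and a linear term, the power series of $W$ has the coefficients $(k-2c)h_k-\delta(k+2)h_{k+2}$, which are positive by (7). Since

$$
W(\delta)=-c/\beta<0<cE=W(\sqrt\delta),
$$

$W$ has exactly one zero $\Delta_s(\delta)$ in $[\delta,\sqrt\delta]$. This zero is interior and simple. Hence $A(\delta)=\Gamma(\Delta_s(\delta))$ is continuous. It diverges for $\delta\to0$, because $\Delta_s\to0$, and for $\delta\to1$, because $D\ge1/\beta$.

Now introduce the potential

$$
V(\delta)=\max_{\delta\le\Delta\le\sqrt\delta}\phi(\Delta,\delta),\qquad 0\le\delta<1.
$$

It is continuous, and $V(0)$ is the free energy of the symmetric solution. We claim that for $\delta>0$

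$$
\operatorname{sgn}V'(\delta)=\operatorname{sgn}\big(A(\delta)-\alpha\big). \tag{10}
$$

As $\Gamma$ decreases strictly, the maximizer $\Delta_*$ is unique, and $\Delta_*-\Delta_s$ has the sign of $A-\alpha$. So it suffices to show that $V'$ has the sign of $W(\Delta_*)$. By uniqueness, $V$ may be differentiated with the relative position of $\Delta_*$ in its interval held fixed. There are three cases.

- If $\Delta_*$ is interior, then $\phi_\Delta=0$ and $V'=\phi_\delta$, and (9) applies.
- If $\Delta_*=\sqrt\delta$, then $\phi_\Delta\ge0$, and $\phi_\delta>0$ by (8). Thus $V'=\phi_\delta+\phi_\Delta/(2\sqrt\delta)>0$.
- If $\Delta_*=\delta$, then $\phi_\Delta\le0$ and $E=\epsilon(\delta)<D$. Thus $V'=\phi_\delta+\phi_\Delta<0$ by (9).

This proves (10).

Every root of $A(\delta)=\alpha$ gives a specialized solution $(\Delta_s,\delta)$ with $f=V(\delta)$. Conversely, let $(\Delta,\delta)$ be any specialized solution. Then $W(\Delta)=0$ forces $\Delta\le\Delta_s$, and so $\alpha\ge A(\delta)$. Also, $\Gamma(\Delta)=\alpha$ makes $\Delta$ the maximizer of $\phi(\cdot,\delta)$ on all of $(0,\sqrt\delta]$. Hence $f\ge V(\delta)$, with equality only if $\Delta=\Delta_s$.

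Specialized solutions therefore exist exactly for $\alpha\ge\alpha_{\min}:=\min A$. By (10), $V$ increases near both ends of $[0,1)$, and for $\alpha>\alpha_{\min}$ it has an interior local minimum. There $\phi_{\Delta\Delta}<0$ and

$$
0\le V''=(\phi_{\Delta\Delta}\phi_{\delta\delta}-\phi_{\Delta\delta}^2)/\phi_{\Delta\Delta},
$$

so this solution is locally stable. Furthermore, $V$ attains its global minimum, and this is the lowest free energy among the symmetric and the specialized solutions.

For $\Delta\ge\delta>0$ we have $0<E\le\epsilon(\delta)\le(1-\delta)/2$, using $h'(1)<1/2$, and

$$
\ln(1-\delta)\le\Sigma\le\delta+\ln(1-\delta)<0. \tag{11}
$$

From (5) it follows that

$$
\alpha\ln(1+\beta\epsilon(\delta))\le V(\delta)\le\alpha\beta(1-\delta)-\ln(1-\delta).
$$

For $\alpha\beta>1$, evaluate the upper bound at $1-\delta=1/(\alpha\beta)$. Every global minimizer of $V$ then satisfies

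$$
\alpha\ln(1+\beta\epsilon(\delta))\le1+\ln(\alpha\beta). \tag{12}
$$

In particular, the minimizers tend to $1$ as $\alpha\to\infty$.

The transition now follows from the sign of $\Sigma$. By (5) and (11), $V(\delta)/\alpha$ decreases strictly with $\alpha$ for each $\delta>0$, while $V(0)/\alpha$ is constant. So $\min V<V(0)$ holds exactly on a half line $\alpha>\alpha_{\rm glob}$, which is not empty by (12). For $\alpha<\alpha_{\rm glob}$ the origin is the only minimizer.

As $\alpha\downarrow\alpha_{\rm glob}$, the minimizers solve $A(\delta)=\alpha$ and so remain in a compact subset of $(0,1)$. Since $\Delta>\delta$, both $\Delta$ and $\epsilon_g$ jump: the transition is of first order. At $\alpha=\alpha_{\rm glob}$, a limit point $\delta>0$ of these minimizers has $V(\delta)\le V(0)$. Thus $V'$ is negative somewhere, and (10) gives $\alpha_{\rm glob}>\alpha_{\min}$.

For $\alpha\to\infty$ the lowest solution has $\Delta,\delta\to1$, so that $D\to1/\beta$ and $E\to0$. The equation $\Gamma=\alpha$ gives $\epsilon(\delta)\sim h'(1)(1-\delta)\sim1/(\alpha\beta)$. The equation $W=0$ gives $(\delta-\Delta^2)/(1-\delta)\to0$, that is, $1-\Delta\sim(1-\delta)/2$. By (6), $\epsilon_g\sim\epsilon_t\sim1/(2\alpha\beta)$. This proves (iii) except for the bound $\alpha_{\min}>1$, which is shown below together with (v).

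On the line $\Delta=0$ we have $\phi_\Delta=\phi_{\Delta\delta}=0$ and $\phi_{\Delta\Delta}>0$. For $\delta>0$, (8) shows that $\phi_\delta$ has the sign of $\alpha-A_u(\delta)$, where

$$
A_u(\delta)=\frac{\delta D^2}{(1-\delta)^2h'(\delta)(\epsilon_0+h(\delta))}.
$$

This function also diverges at both ends of $(0,1)$. Solutions therefore appear at $\alpha=\min A_u$, with a nonzero value of $\delta$. The largest root of $A_u=\alpha$ increases to $1$ with $\alpha$. It is locally stable, because $\phi_\delta<0$ to its right. By (6), $\epsilon_g=\epsilon_0$, and the derivative of $\epsilon_t$ with respect to $\epsilon(\delta)$ has the sign of $\epsilon(\delta)-2\epsilon_0<0$. So $\epsilon_t$ increases with $\delta$ and tends to $\epsilon_0$, which proves (iv).

As a check, which the proof does not use, $\min A_u\approx6.18$ for $\beta=100$ and $\min A_u\approx139$ for $\beta=10$. These are the thresholds reported in [1].

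Finally we consider error free training. Fix $\alpha>1$ and let $\beta\to\infty$. Then (12) gives $\epsilon_g\le\epsilon(\delta)=O(\beta^{1/\alpha-1})\to0$. In particular the origin does not minimize $V$, so $\limsup\alpha_{\rm glob}\le1$.

It remains to show that a specialized solution requires $\alpha>1$, whatever the temperature. Put $t=\delta/\Delta^2$. Eliminating $D$ from $\phi_\Delta=\phi_\delta=0$ gives

$$
\alpha\,(t-1)\,h'(\Delta)^2=h'(\delta)E, \tag{13}
$$

so $t>1$. Let $E_k=1-2\Delta^k+\delta^k$. From $\delta^k+t^{-k}\ge2\Delta^k$ we get $E_k\ge1-t^{-k}$. For $k\ge3$ we also have $1+t+\dots+t^{k-1}>kt$, because $1+t^2>2t$. Hence

$$
k\delta^{k-1}E_k\ge k\Delta^{2k-2}\,\frac{t^k-1}t>(t-1)\,(k\Delta^{k-1})^2 .
$$

By the Cauchy–Schwarz inequality,

$$
h'(\delta)E=\Big(\sum_kh_k\,k\delta^{k-1}\Big)\Big(\sum_kh_kE_k\Big)\ge\Big(\sum_kh_k\sqrt{k\delta^{k-1}E_k}\Big)^2>(t-1)\,h'(\Delta)^2 .
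$$

Comparison with (13) gives $\alpha>1$. Thus $1<\alpha_{\min}<\alpha_{\rm glob}$, and both thresholds tend to $1$. This completes the proof of (iii) and (v). ∎

To summarize, the replica symmetric free energy follows from the independent sum (4) and the determinant of $x\mathsf I+y\mathsf U$. The specialization transition follows from the sign rule (10) and the negativity of the entropy. It is discontinuous because the series (7) starts at third order, which makes $A$ diverge at the origin. Whether the ansatz (1) is exact is a separate question, which this argument does not address.

## Appendix

To compute the entropy, draw the $nK$ student vectors one after another. Suppose that $k$ linearly independent vectors, teachers included, are already in place. The overlaps of the next vector with them are an invertible linear function of its projection $y$ on their span. The Jacobian depends only on the earlier overlaps, and not on $N$.

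The projection of a uniform unit vector has the density

$$
c_{N,k}\,(1-|y|^2)^{(N-k-2)/2},\qquad \ln c_{N,k}=O(\ln N).
$$

The new vector therefore contributes $\frac12\ln(1-|y|^2)$ to $s$. Now $1-|y|^2$ is its squared distance from the span. By Gram–Schmidt orthogonalization, the product of these squared distances is the determinant of the overlap matrix, the teacher vectors being orthonormal. Hence

$$
2s=(K-1)\ln\det\mathsf X+\ln\det\mathsf Y .
$$
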